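# Accelerated Minimization of the ℓ₁ Merit Function of a Smooth Problem from Its Values Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

A merit function method sees the relaxable constraints only through their total violation. The resulting ℓ₁ merit function is non-smooth, and in high dimension a general Lipschitz convex function requires about $n\varepsilon^{-2}$ evaluations to be minimized with accuracy $\varepsilon$. We show that the merit function of a smooth problem is easier, even though no individual constraint is ever observed. We assume Lipschitz continuous gradients, known Lipschitz bounds, and exact values, available in a sufficiently wide neighborhood of a known convex set $X$.

For convex problems with $X$ compact, a randomized algorithm attains expected accuracy $\varepsilon$ with $O(n\varepsilon^{-a})$ values, or $O(\varepsilon^{-a})$ subgradients, for any $a>(1+\sqrt{17})/4\approx1.281$. The constants do not depend on the numbers of variables and constraints. One version takes $O(\varepsilon^{-1}\log^4\varepsilon^{-1})$ parallel rounds. In high dimension, with evaluations confined to a ball, this is optimal up to the logarithms, whereas the ℓ∞ violation requires of the order of $\varepsilon^{-2}$ rounds.

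For non-convex problems with merit function bounded below, $O(n\varepsilon^{-2-a})$ values yield, with high probability, a point near one that is approximately stationary for the problem or for its constraint violation. The optimal exponent for the number of subgradients in the convex case lies between $1$ and $1.281$ and is left open.

**Keywords:** Derivative-free optimization, constraints, merit function, exact penalty, worst-case complexity, acceleration, non-smooth optimization.

## 1 Introduction

We are concerned with the problem

$$\min\ f(x)\quad\text{s.t.}\quad c_i(x)\le0,\ \ i=1,\dots,m,\qquad x\in X,\tag{1}$$

where $X\subseteq\mathbb R^n$ is a known closed convex set and no derivatives are available. The constraints $c_i(x)\le0$ are relaxable. The functions can only be evaluated on a set $\Omega_{nr}$, which we assume to contain a neighborhood of $X$.

Gratton and Vicente [15] handle relaxable constraints in direct search by means of

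$$g(x)=\sum_{i=1}^m\max(c_i(x),0),\qquad M(x;\mu)=f(x)+\mu g(x),\tag{2}$$

with $\mu>0$. Like the progressive barrier [1], their algorithm bases its acceptance tests on a single measure of violation. Its guarantees are asymptotic and rely on dense sets of directions (see [13] for a survey of such results).

The kinks of $g$ remain an obstacle when the data are smooth. In [15, Section 7] the violation is squared to obtain the feasibility result. The optimality result there asks the poll directions to generate the cone of linearized constraints, which a method that sees only $g$ does not know. This raises the question studied here: how much work does it take to minimize the merit function of a smooth problem when nothing but its values can be observed?

One answer is to regard $M$ as a general non-smooth function. In the convex case, let $\kappa$ stand for Lipschitz constant times diameter divided by accuracy. In high dimension, of the order of $\kappa^2$ subgradients are necessary and sufficient [21]. Of the order of $n\kappa^2$ values suffice [25], and up to logarithms they are necessary when $n\ge\kappa^2$ [16, 26]. In lower dimension about $n^2$ values suffice [23]. In the non-convex case $M$ is weakly convex, and for that class the bound of $\varepsilon^{-4}$ subgradients [6] has been proved optimal by Li and Pan [19].

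Randomized smoothing [3, 11] reduces the number of parallel rounds, with bounds that grow with $n$, but not the total work. Diakonikolas and Guzmán [9] obtain about $\kappa$ rounds for piecewise linear functions with polynomially many pieces, provided distant points may be queried. The function $g$, however, can have $2^m$ pieces.

Faster methods are known when the constraints can be accessed separately. Nesterov's smoothing [22] takes of the order of $\kappa$ steps for affine constraints. Non-convex problems are treated in [4, 10], and direct search with a given family of smoothing functions in [14]. The same contrast appears for hinge losses in [24], where the lower bound uses a maximum of linear functions and the faster method uses the data matrix. We know of no published bound below $\kappa^2$, uniform in $n$ and $m$, for a method that sees only $M$.

In this paper we prove such bounds. Let $G$ and $L$ be Lipschitz constants of the map $(f,\mu c)$ and of its Jacobian, from the Euclidean norm to the ℓ₁ norm (Assumption 2.1). Let $a$ be any number larger than

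$$a_*=\frac{1+\sqrt{17}}4=1.2807\ldots$$

- Suppose that the problem is convex, that $X$ has diameter at most $R$, and that $\Omega_{nr}$ contains the $R$-neighborhood of $X$. Put $\kappa=1+2(G+LR)R/\varepsilon$. Then $O(n\kappa^a)$ values of $M$, or $O(\kappa^a)$ values and subgradients, give expected accuracy $\varepsilon$ (Theorem 5.1).
- In the same setting, a version of the algorithm with exponent $3/2$ takes $O(\kappa\log^4(2\kappa))$ rounds. In high dimension, with $\Omega_{nr}$ a ball, of the order of $\kappa$ rounds are necessary. If the sum in (2) is replaced by a maximum, of the order of $\kappa^2$ rounds are necessary (Theorem 7.1).
- Without convexity, if $M$ is bounded below on $X$, near-stationarity at level $\varepsilon$ is reached with high probability after $O(n\varepsilon^{-2-a})$ values, or $O(\varepsilon^{-2-a})$ values and subgradients (Theorem 6.1).

Three ideas are used. First, averaging $M$ along a single segment smooths every constraint that varies along it. Second, a suitable segment can be learned by adding to its direction random heavy-tailed multiples of the steps taken. Third, the average need not be computed accurately. In the affine case, $K-1$ tangent planes along the segment determine each smoothed multiplier up to $1/K$, and one copy of $M$ with weight $1/K$ supplies all the missing fractions at once. That copy defines a smaller problem of the same kind, which is solved recursively. The exponent $a_*$ is the fixed point of the recursion.

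The outer iteration is an accelerated scheme of the type in [22]. Leaving a non-smooth term to an inner loop is the principle of Lan's gradient sliding [17], where the splitting is given in advance. The update of the direction is related in spirit to AdaGrad [12] and to random-walk perturbations in online learning [8].

Section 2 presents the algorithm, and Section 3 proves three lemmas about a single constraint. Section 4 analyzes the gap that the algorithm reduces. The bounds for convex and non-convex problems are derived in Sections 5 and 6, and the lower bounds in Section 7. Section 8 discusses limitations, and Appendix A shows how function values replace subgradients.

## 2 A recursive merit function algorithm

We write $r_+=\max(r,0)$, $\|\cdot\|$ for the Euclidean norm, $B(x;\rho)$ for a closed ball, and $P_S$ for the projection onto $S$. The penalty parameter is fixed. With $\phi_0=f$ and $\phi_i=\mu c_i$, the merit function is

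$$M(x)=\phi_0(x)+\sum_{i=1}^m\phi_i(x)_+ .$$

The linearization of $\phi_i$ at $y$ is denoted by $\phi_i(x;y)=\phi_i(y)+\nabla\phi_i(y)^\top(x-y)$.

In Sections 2–5, $X$ is nonempty, compact, and convex, with diameter at most $R>0$, and $D=X+B(0;R)\subseteq\Omega_{nr}$.

**Assumption 2.1** *The $\phi_i$ are continuously differentiable near $D$, and there are $G>0$ and $L\ge0$ such that, for all $x,y\in D$ and $d\in\mathbb R^n$,*

$$\sum_{i=0}^m|\nabla\phi_i(x)^\top d|\le G\|d\|,\tag{3}$$

$$\sum_{i=0}^m|(\nabla\phi_i(x)-\nabla\phi_i(y))^\top d|\le L\|x-y\|\,\|d\|.\tag{4}$$

Thus $M$ is $G$-Lipschitz on $D$. For $f=0$ and affine constraints, the smallest $G$ is at most twice the Lipschitz constant of $M$ on $\mathbb R^n$, so our bounds can be compared with those for general Lipschitz functions. From (4), for $x,y,y'\in D$,

$$\sum_{i=0}^m|\phi_i(x)-\phi_i(x;y)|\le\frac L2\|x-y\|^2,\tag{5}$$

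$$\sum_{i=0}^m|\phi_i(x;y')-\phi_i(x;y)|\le\frac L2\|y'-y\|^2+L\|y'-y\|\,\|x-y\|.\tag{6}$$

**Assumption 2.2** *For all $x,y\in D$,*

$$M(x)\ge\phi_0(x;y)+\sum_{i=1}^m\phi_i(x;y)_+.\tag{7}$$

This holds when $f$ and the $c_i$ are convex. It implies that $M$ is convex on $D$, since the right-hand side is convex in $x$ and equality holds for $y=x$. Both assumptions are in force until the end of Section 5.

The algorithm accesses $M$ only through approximate tangent planes.

**Begin (cut).**
Let $\eta\ge0$ and $y\in D$. An affine function $h$ is an $\eta$-cut at $y$ if $\|\nabla h\|\le G$, $h\le M$ on $X$, and there is $\sigma\in[0,1]^m$ such that

$$\sum_{i=1}^m\big[\phi_i(y)_+-\sigma_i\phi_i(y)\big]\le\eta,\tag{8}$$

$$h(x)\ge\phi_0(x;y)+\sum_{i=1}^m\sigma_i\phi_i(x;y)-\eta\qquad\forall x\in X.\tag{9}$$

**End (cut).**

The vector $\sigma$ appears only in the analysis. By the sum and maximum rules [5, Section 2.3], the subgradients of $M$ at an interior point $y$ of $D$ are the vectors $\nabla\phi_0(y)+\sum_i\sigma_i\nabla\phi_i(y)$ with $\sigma\in[0,1]^m$ satisfying (8) for $\eta=0$. Hence one value and one subgradient give a $0$-cut. Lemma A.1 obtains an $\eta$-cut, for any $\eta>0$, from $n+1$ values with arbitrarily high probability.

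The recursion is carried out on proximal subproblems.

**Begin (certificate).**
Given $u\in\mathbb R^n$ and $\tau>0$, let $q(x)=\|x-u\|^2/(2\tau)$. A certificate is a pair $(x,\ell)$, with $x\in X$ and $\ell$ affine, such that $\ell\le M$ on $X$. Its gap is

$$\Gamma=M(x)+q(x)-\Phi,\qquad\text{where}\quad\Phi=\min_X\,(\ell+q).$$

**End (certificate).**

The minimum is attained at $v=P_X(u-\tau\nabla\ell)$. Strong convexity and $\ell\le M$ give

$$\ell(p)+q(p)\ge\Phi+\frac{\|p-v\|^2}{2\tau}\quad\forall p\in X,\qquad\quad\|x-v\|^2\le2\tau\Gamma.\tag{10}$$

The exponent associated with recursion depth $s$ is defined by

$$a_1=\frac32,\qquad a_{s+1}=1+\frac{a_s}{2(1+a_s)}.\tag{11}$$

This map is an increasing contraction of $[1,\infty)$ with fixed point $a_*$, so $a_s$ decreases to $a_*$. One has $a_2=1.3$ and $a_3<1.283$.

For a target gap $e>0$, let $\kappa=1+G\sqrt{\tau/e}+L\tau$, and let $T$ be the smallest positive integer with $T\ge20\kappa(1+2\ln T)^3$. Then $T=O(\kappa\log^3(2\kappa))$, and $T$ is non-decreasing in $\kappa$. Set

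$$\theta=\frac1T,\qquad\Lambda=1+2\ln T,\qquad\zeta=\frac{8\Lambda^2G\tau}{T^2},\qquad N=\lceil4T\ln(2\kappa)\rceil.\tag{12}$$

**Algorithm 2.1 (Solve$(s,u,\tau,e)$)**

**Initialization**

Compute a cut $\ell$ at $P_X(u)$. Set $x=P_X(u-\tau\nabla\ell)$ and $z=0$. If $e\ge4G\min\{G\tau,R\}$, return $(x,\ell)$. Otherwise set $K=\lceil16\kappa^{a_s-1}\rceil$.

**For** $k=1,\dots,N$

1. **Poll step:** Set $v=P_X(u-\tau\nabla\ell)$ and $y=(1-\theta)x+\theta v$. For $j=1,\dots,K-1$, compute a cut $h_j$ at $y+t_jz$, where $t_j=1-2j/K$. Set $h=\frac1K\sum_{j=1}^{K-1}h_j$.

2. **Recursive step:** Let $(p,\ell')$ be the output of Solve$(s-1,u',\tau',e')$, where
$$u'=u-\tau\big((1-\theta)\nabla\ell+\theta\nabla h\big),\qquad\tau'=\frac{\theta\tau}K,\qquad e'=\frac{Ke}{16}.$$

3. **Certificate update:** Set
$$x^+=(1-\theta)x+\theta p,\qquad\ell^+=(1-\theta)\ell+\theta h+\frac\theta K\ell'.$$

4. **Direction update:** Draw $\lambda=\pm\min\{U^{-1/2},T\}$, with a fair sign and $U$ uniform on $(0,1)$, independent of each other and of the past. Set
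$$z^+=P_{B(0;\zeta)}\big(z+\lambda(x^+-y)\big).$$
Replace $(x,\ell,z)$ by $(x^+,\ell^+,z^+)$.

**Return** $(x,\ell)$.

Since $\ell^+$ is a convex combination of minorants of $M$, every pair produced is a certificate. The next lemma shows that depth $0$ never goes beyond the initialization, and that all cuts are taken within $R/8$ of $X$.

**Lemma 2.1** *Consider a call with $s\ge1$ that does not return at the initialization. Then*

$$T\ge20,\qquad\Lambda\ge2,\qquad L\tau\le\frac T{20\Lambda^3},\qquad\Lambda G\zeta\le\frac e{32},\qquad\zeta\le\frac R8.\tag{13}$$

*The parameters of the recursive call satisfy $e'\ge e$ and $\kappa'\le\min\{\kappa,\,3\kappa^{3/2-a_s}\}$. If $s=1$, that call returns at its initialization.*

**Proof.** The first three inequalities follow from $T\ge20\Lambda^3\kappa$. Since $G^2\tau\le\kappa^2e$, one has $\Lambda G\zeta=8\Lambda^3G^2\tau/T^2\le e/50$. The last inequality follows from $e<4GR$.

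From $K\ge16$ we get $e'\ge e$ and $\tau'\le\tau$, hence $\kappa'\le\kappa$. Moreover, $L\tau'\le1$ and

$$\frac{G^2\tau'}{e'}=\frac{16G^2\tau}{eTK^2}\le\frac{\kappa}{K^2}.$$

Thus $\kappa'\le2+\sqrt\kappa/K\le3\kappa^{3/2-a_s}$. For $s=1$ the displayed ratio is at most $1/256$, so $e'\ge4G^2\tau'$. $\square$

## 3 Smoothing one constraint along a line

An affine constraint with value $r$ at $y$ and slope $w$ along $z$ has average violation

$$\psi(r,w)=\frac12\int_{-1}^1(r+tw)_+\,dt=\max_{0\le\pi\le1}\big\{\pi r+\pi(1-\pi)|w|\big\}\tag{14}$$

on the segment $[y-z,y+z]$. Both expressions equal $r_+$ if $|r|\ge|w|$, and $(r+|w|)^2/(4|w|)$ otherwise. The second shows that $\psi\ge r_+$, that $\psi$ is $1$-Lipschitz in $r$, and that it is $\frac14$-Lipschitz and non-decreasing in $|w|$.

The curvature of $\psi$ will be measured by

$$\omega(d,w)=\min\{|d|,\,d^2/|w|\},\qquad\omega(d,0)=|d|.$$

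**Lemma 3.1** *For all real $r,w,d$,*

$$\psi(r+d,w)+\psi(r-d,w)-2\psi(r,w)\le\omega(d,w),\tag{15}$$

$$\psi(r,w+d)+\psi(r,w-d)-2\psi(r,w)\le\omega(d,w).\tag{16}$$

**Proof.** One has $(b+d)_++(b-d)_+-2b_+=(|d|-|b|)_+$. Hence both left-hand sides are at most $\frac12\int_{-1}^1(|d|-|r+tw|)_+\,dt$. This is at most $|d|$. If $w\ne0$, integrating over the whole line also bounds it by $d^2/(2|w|)$. $\square$

The following lemma is the basis of the recursion. It says that $K-1$ nearly exact multipliers along the segment can be completed, by one more number in $[0,1]$, to a nearly optimal $\pi$ in (14). No discretization error appears in the bound.

**Lemma 3.2** *Let $K\ge2$, $t_j=1-2j/K$, $r,w\in\mathbb R$, and $\sigma_1,\dots,\sigma_{K-1}\in[0,1]$. There is $\sigma_K\in[0,1]$ such that $\pi=\frac1K\sum_{j=1}^K\sigma_j$ satisfies*

$$\psi(r,w)-\pi r-\pi(1-\pi)|w|\ \le\ \frac1K\sum_{j=1}^{K-1}\big[(r+t_jw)_+-\sigma_j(r+t_jw)\big].$$

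**Proof.** Since $t_{K-j}=-t_j$, we may assume $w\ge0$. Let $\chi(\pi)=\pi r+\pi(1-\pi)w$. Its derivative is non-increasing, and $\chi'(j/K)=r+t_jw$. Define $\beta(t)=\chi'(\lceil t\rceil/K)$ on $(0,K-1]$, so that

$$\chi'\big((t+1)/K\big)\le\beta(t)\le\chi'(t/K).$$

Let $S=\sum_{j<K}\sigma_j$, and let $E$ be the sum on the right-hand side of the statement. As $\beta$ is non-increasing, $\sum_{j<K}\sigma_j\beta(j)\le\int_0^S\beta$. Therefore

$$E\ \ge\ \int_0^{K-1}\beta_+-\int_0^S\beta\ =\ \int_0^S(-\beta)_++\int_S^{K-1}\beta_+.$$

Let $\pi_*$ maximize $\chi$ on $[0,1]$, let $\pi$ be its projection onto $[S/K,(S+1)/K]$, and put $\sigma_K=K\pi-S$. If $\pi=\pi_*$ there is nothing to prove. If $\pi_*<S/K$, then

$$\chi(\pi_*)-\chi(\pi)\le\frac1K\int_0^S\big(-\chi'(t/K)\big)_+dt\le\frac1K\int_0^S(-\beta)_+\le\frac EK.$$

If $\pi_*>(S+1)/K$, then

$$\chi(\pi_*)-\chi(\pi)\le\frac1K\int_S^{K-1}\chi'\big((t+1)/K\big)_+dt\le\frac1K\int_S^{K-1}\beta_+\le\frac EK.\qquad\square$$

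The distribution of $\lambda$ is chosen so that the expected growth of $|w|$ compensates for the curvature term $\omega$.

**Lemma 3.3** *The variable $\lambda$ of Algorithm 2.1 satisfies $\mathbb E\lambda=0$, $\mathbb E\lambda^2=\Lambda$, and, for all real $r,w,d$,*

$$\mathbb E|w+\lambda d|\ge|w|+\omega(d,w)-\theta|d|,\qquad\mathbb E\,\psi(r,w+\lambda d)\le\psi(r,w)+\frac\Lambda2\,\omega(d,w).$$

**Proof.** The variable is symmetric, $1\le|\lambda|\le T$, and $\mathbb P(|\lambda|>t)=t^{-2}$ for $1\le t<T$. This gives the two moments. For $d\ne0$ and $b=|w|/|d|$, symmetry yields

$$\mathbb E|w+\lambda d|-|w|=\mathbb E(|\lambda d|-|w|)_+=|d|\int_b^\infty\mathbb P(|\lambda|>t)\,dt\ge|d|\Big(\frac1{\max\{1,b\}}-\frac1T\Big),$$

which is the first inequality. The second follows from (16) and from $\omega(\lambda d,w)\le\lambda^2\omega(d,w)$, valid because $|\lambda|\ge1$. $\square$

## 4 Behavior of the gap

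For $y\in X$ define

$$\Psi_y(x,z)=\phi_0(x;y)+\sum_{i=1}^m\psi\big(\phi_i(x;y),\nabla\phi_i(y)^\top z\big),$$

$$H_y(z)=\Lambda\Big[\,G\,\frac{\|z\|^2+\zeta^2}{2\zeta}-\sum_{i=1}^m|\nabla\phi_i(y)^\top z|\,\Big].$$

By (3), $0\le H_y(z)\le\Lambda G\zeta$ whenever $\|z\|\le\zeta$. Since $\Psi_x(x,z)\ge M(x)$, the quantity

$$V=\Psi_x(x,z)+H_x(z)+q(x)-\Phi$$

is an upper bound on the gap $\Gamma$. The algorithm never evaluates it.

We now fix one iteration. Let $\Gamma'$ be the gap of $(p,\ell')$ for the data $(u',\tau')$, and put

$$\Delta=x^+-y=\theta(p-v),\qquad W=\sum_{i=1}^m\omega\big(\nabla\phi_i(y)^\top\Delta,\ \nabla\phi_i(y)^\top z\big).$$

The certificate update will lose $W$, and the direction update will recover it in expectation.

### 4.1 Results on the certificate update

**Lemma 4.1** *If all cuts are $\eta$-cuts, then*

$$\begin{aligned}\Psi_y(x^+,z)+q(x^+)-\Phi^+\ \le\ &(1-\theta)\big[\Psi_y(x,z)+q(x)-\Phi\big]+W-\frac{T^2}{4\tau}\|\Delta\|^2\\&+\theta\Big(\frac{G\zeta}4+\frac{\Gamma'}K\Big)+3\eta+\frac32L\zeta^2+L\zeta\big(\|\Delta\|+\|x-y\|\big).\end{aligned}$$

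**Proof.** Let $r_i=\phi_i(y)$ and $w_i=\nabla\phi_i(y)^\top z$. Let $(\sigma_{ij})_i$ be the vector attached to the cut $h_j$, and put $\bar\eta=\eta+L\zeta^2/2$. For $\sigma\in[0,1]$ the function $r\mapsto r_+-\sigma r$ is $1$-Lipschitz. Hence (5) and (8) give, for each $j<K$,

$$\sum_{i=1}^m\big[(r_i+t_jw_i)_+-\sigma_{ij}(r_i+t_jw_i)\big]\le\bar\eta.$$

Apply Lemma 3.2 to each $i$, obtaining $\sigma_{iK}$ and $\pi_i$, and consider the affine function

$$A(\cdot)=\phi_0(\cdot\,;y)+\sum_{i=1}^m\big[\pi_i\phi_i(\cdot\,;y)+\pi_i(1-\pi_i)|w_i|\big].$$

By (14), $A\le\Psi_y(\cdot,z)$ on $\mathbb R^n$. By Lemma 3.2, $\Psi_y(y,z)\le A(y)+\bar\eta$. Using (15),

$$\begin{aligned}\Psi_y(x^+,z)&\le2\Psi_y(y,z)-\Psi_y(y-\Delta,z)+W\\&\le A(x^+)+2\bar\eta+W\\&\le(1-\theta)\Psi_y(x,z)+\theta A(p)+2\bar\eta+W.\end{aligned}\tag{17}$$

Next we bound $A(p)$. From (6) and (9), for $j<K$,

$$h_j(p)\ge\phi_0(p;y)+\sum_{i=1}^m\sigma_{ij}\phi_i(p;y)-\bar\eta-L\zeta\|p-y\|.$$

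The missing $K$-th inequality is supplied by the merit function itself. Whatever the numbers $\sigma_{iK}\in[0,1]$ are, (7) gives

$$M(p)\ge\phi_0(p;y)+\sum_{i=1}^m\sigma_{iK}\phi_i(p;y).$$

Averaging these $K$ inequalities and using $\sum_i\pi_i(1-\pi_i)|w_i|\le G\zeta/4$, we obtain

$$A(p)\le h(p)+\frac{M(p)}K+\frac{G\zeta}4+\bar\eta+L\zeta\|p-y\|.\tag{18}$$

Finally, let $q'(\cdot)=\|\cdot-u'\|^2/(2\tau')$. By the choice of $u'$ and $\tau'$, the functions $(1-\theta)\ell+\theta h+q$ and $(\theta/K)q'$ differ by a constant. Therefore

$$\Phi^+=(1-\theta)\ell(p)+\theta h(p)+q(p)+\frac\theta K\big(M(p)-\Gamma'\big).$$

By (10), $\|p-v\|=T\|\Delta\|$, and $\theta\le1/2$, it follows that

$$\Phi^+\ge(1-\theta)\Phi+\frac{T^2}{4\tau}\|\Delta\|^2+\theta\Big(q(p)+h(p)+\frac{M(p)}K-\frac{\Gamma'}K\Big).\tag{19}$$

The result is obtained by combining (17)–(19) with $q(x^+)\le(1-\theta)q(x)+\theta q(p)$ and

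$$\theta\|p-y\|\le\theta\|p-v\|+\theta\|v-x\|=\|\Delta\|+\|x-y\|.\qquad\square$$

### 4.2 Results on the direction update

**Lemma 4.2** *Taking the expectation over $\lambda$ only,*

$$\mathbb E\big[\Psi_y(x^+,z^+)+H_y(z^+)\big]\le\Psi_y(x^+,z)+H_y(z)-W+\frac{\Lambda^2G}\zeta\|\Delta\|^2+\frac{\theta^2G\zeta}2.$$

**Proof.** For a unit vector $b$, the function $t\mapsto\Psi_y(x^+,tb)$ is non-decreasing for $t\ge0$. By (3), the function $t\mapsto H_y(tb)$ is non-decreasing for $t\ge\zeta$. Thus the projection onto $B(0;\zeta)$ does not increase their sum, and it suffices to prove the bound with $z+\lambda\Delta$ in place of $z^+$.

By Lemma 3.3 and (3), the expected change of the sum is then at most

$$\frac\Lambda2W+\frac{\Lambda^2G}{2\zeta}\|\Delta\|^2-\Lambda\big(W-\theta G\|\Delta\|\big).$$

It remains to use $\Lambda\ge2$ and $\theta\Lambda G\|\Delta\|\le\Lambda^2G\|\Delta\|^2/(2\zeta)+\theta^2G\zeta/2$. $\square$

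### 4.3 The expected gap

**Theorem 4.1** *Let Assumptions 2.1 and 2.2 hold, and let $s\ge1$. Assume that all cuts are $\eta$-cuts with $\eta\le e/(48T)$, chosen independently of later draws of $\lambda$.*

*Then Algorithm 2.1 returns a certificate with $\mathbb E\Gamma\le e$. It computes $O(\kappa^{a_s}\log^{4s}(2\kappa))$ cuts, with a constant depending only on $s$. For $s=1$ these can be computed in $O(\kappa\log^4(2\kappa))$ parallel rounds.*

**Proof.** At the initialization, let $\bar y=P_X(u)$. Then $M(\bar y)-\ell(\bar y)\le2\eta$ by (8) and (9), and $\|x-\bar y\|\le\min\{G\tau,R\}$. Since $x$ minimizes $\ell+q$ on $X$,

$$\Gamma=M(x)-\ell(x)\le2\eta+2G\min\{G\tau,R\}.\tag{20}$$

Hence $\Gamma\le e$ for any call that returns at the initialization, including the calls of depth $0$.

For the other calls we argue by induction on $s$. By Lemma 2.1, $e'\ge e$ and $\kappa'\le\kappa$, so the condition on $\eta$ passes to the recursive call. Conditionally on the past, one therefore has $\mathbb E\Gamma'\le e'=Ke/16$.

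To link consecutive iterations we must change the point of linearization. By (4), (5), and the Lipschitz properties of $\psi$, for $\bar x,y\in X$ and $\|\bar z\|\le\zeta$,

$$\big|\Psi_{\bar x}(\bar x,\bar z)+H_{\bar x}(\bar z)-\Psi_y(\bar x,\bar z)-H_y(\bar z)\big|\le\frac L2\|\bar x-y\|^2+\Big(\Lambda+\frac14\Big)L\zeta\|\bar x-y\|.\tag{21}$$

Apply in turn (21) at $(x^+,z^+)$, Lemma 4.2, Lemma 4.1, the bound $H_y(z)\le(1-\theta)H_y(z)+\theta\Lambda G\zeta$, and (21) at $(x,z)$. The terms $W$ cancel. With the expectation taken over $\lambda$,

$$\begin{aligned}\mathbb EV^+\le\ &(1-\theta)V+\Big(\frac{\Lambda^2G}\zeta-\frac{T^2}{4\tau}\Big)\|\Delta\|^2+\theta\Big(2\Lambda G\zeta+\frac{\Gamma'}K\Big)+3\eta\\&+\frac L2\big(\|\Delta\|^2+\|x-y\|^2\big)+\Big(\Lambda+\frac54\Big)L\zeta\big(\|\Delta\|+\|x-y\|\big)+\frac32L\zeta^2.\end{aligned}$$

Since $\Lambda+5/4\le2\Lambda$ and $2\Lambda\zeta t\le t^2/2+2\Lambda^2\zeta^2$, the second line is at most

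$$L\|\Delta\|^2+L\|x-y\|^2+5\Lambda^2L\zeta^2.$$

The choices (12) and the bounds (13) control each of these terms:

- The total coefficient of $\|\Delta\|^2$ is $L-T^2/(8\tau)\le0$.
- By (10), $L\|x-y\|^2=L\theta^2\|x-v\|^2\le2L\tau\theta^2V\le\theta V/2$.
- One has $5\Lambda^2L\zeta^2=\theta\Lambda G\zeta\cdot40\Lambda^3L\tau/T\le2\theta\Lambda G\zeta$.

Now take the expectation over the whole iteration. Using $4\Lambda G\zeta\le e/8$, $\mathbb E\Gamma'/K\le e/16$, and $3\eta\le\theta e/16$, we arrive at

$$\mathbb EV^+\le\Big(1-\frac\theta2\Big)V+\frac{\theta e}4.$$

Initially $z=0$, so (20) gives $V\le2\eta+2G^2\tau+\Lambda G\zeta/2\le2\kappa^2e$. After $N$ iterations, $(1-\theta/2)^N\le(2\kappa)^{-2}$. Thus $\mathbb E\Gamma\le\mathbb EV\le e/2+e/2$.

We turn to the number $C_s$ of cuts, which is not random. One has $N=O(\kappa\log^4(2\kappa))$ and $C_s\le1+N(K-1+C')$, where $C'$ is the number of cuts in one recursive call.

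For $s=1$, Lemma 2.1 gives $C'=1$. This yields the bound on $C_1$ and shows that each iteration takes two rounds. For $s\ge2$, relation (11) implies

$$a_{s-1}\Big(\frac32-a_s\Big)=\frac{a_{s-1}}{2(1+a_{s-1})}=a_s-1.$$

By induction and Lemma 2.1, $C'=O(\kappa^{a_s-1}\log^{4(s-1)}(2\kappa))$. Since also $K=O(\kappa^{a_s-1})$, the bound on $C_s$ follows. $\square$

## 5 Complexity in the convex case

**Theorem 5.1** *Let $X$ be compact and convex, with diameter at most $R$, and let Assumptions 2.1 and 2.2 hold on $X+B(0;R)\subseteq\Omega_{nr}$. Let $s\ge1$, $\varepsilon>0$, and*

$$\kappa=1+\frac{2(G+LR)R}\varepsilon.$$

*Then one can compute a random point $x\in X$ with*

$$\mathbb EM(x)-\min_XM\le\varepsilon$$

*from $O(n\kappa^{a_s}\log^{4s}(2\kappa))$ values of $M$, or from $O(\kappa^{a_s}\log^{4s}(2\kappa))$ values and subgradients. The constants depend only on $s$. For $s=1$, the evaluations take $O(\kappa\log^4(2\kappa))$ rounds.*

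*In particular, for every $a>a_*$, it suffices to use $O(n\kappa^a)$ values, or $O(\kappa^a)$ values and subgradients, with constants depending only on $a$.*

**Proof.** Run Algorithm 2.1 with any $u\in X$, $\tau=2R^2/\varepsilon$, and $e=\varepsilon/2$. Its parameter $\kappa$ is then the one in the statement. Since $0\le q\le\varepsilon/4$ and $\ell\le M$ on $X$,

$$M(x)\le\Gamma+\Phi\le\Gamma+\min_XM+\frac\varepsilon4.$$

With exact cuts, Theorem 4.1 bounds the expected error by $3\varepsilon/4$.

When only values are available, compute each of the $C_s$ cuts by Lemma A.1, with $\eta=e/(48T)$ and failure probability at most $\varepsilon/(4GRC_s)$. Compare this run with one that uses the same random numbers but replaces each failed cut by an exact one. Theorem 4.1 applies to the second run, and the two runs differ with probability at most $\varepsilon/(4GR)$. Every point of $X$ has error at most $GR$, so the expected error of the actual run is at most $\varepsilon$.

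The last assertion follows by choosing $s$ with $a_s<a$. $\square$

The usual exactness argument transfers the bound to problem (1).

**Corollary 5.1** *In the setting of Theorem 5.1, let (1) be feasible with optimal value $f_*$. Assume that $\lambda^*\ge0$ satisfies $f+\sum_i\lambda_i^*c_i\ge f_*$ on $X$, and that $\mu\ge2\|\lambda^*\|_\infty$.*

*Then $\mathbb Ef(x)\le f_*+\varepsilon$ and $\mathbb Eg(x)\le2\varepsilon/\mu$.*

**Proof.** One has $\min_XM\le f_*$, hence $\mathbb EM(x)\le f_*+\varepsilon$. On $X$, both $M\ge f$ and $M\ge f_*+(\mu/2)g$ hold. $\square$

With $f=0$, Theorem 5.1 bounds the cost of restoring feasibility from values of $g$ alone. It also covers sums of absolute values of affine functions, since $|r|=r_++(-r)_+$.

## 6 Complexity in the non-convex case

We now drop Assumption 2.2 and allow the closed convex set $X$ to be unbounded. The outer loop is an inexact proximal iteration, as in [7], with a sufficient decrease test. Let $L>0$, $x_0\in X$, and $0<\gamma<1$, and let $M_{\rm low}$ be a known lower bound for $M$ on $X$. Put

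$$I=1+\Big\lfloor\frac{4L\,(M(x_0)-M_{\rm low})}{\varepsilon^2}\Big\rfloor,\qquad J=\lceil\log_2(I/\gamma)\rceil.$$

**Algorithm 6.1 (Non-convex problems)**

**For** $k=0,1,2,\dots$

1. **Proximal step:** Let $M_k=M+L\|\cdot-x_k\|^2$ and $X_k=X\cap B(x_k;\varepsilon/L)$. Apply Theorem 5.1 to $M_k$ on $X_k$ with accuracy $\varepsilon^2/(8L)$, in $J$ independent runs. Let $y_k$ be the output with the lowest value of $M_k$.

2. **Acceptance test:** If $M_k(y_k)\le M(x_k)-\varepsilon^2/(4L)$, set $x_{k+1}=y_k$. Otherwise return $x_k$.

Below, $N_X$ denotes the normal cone to $X$ and $\partial g$ the Clarke subdifferential.

**Theorem 6.1** *Let Assumption 2.1 hold, with $L>0$, on $D=X+B(0;2\varepsilon/L)\subseteq\Omega_{nr}$, where $0<\varepsilon\le G$. Assume that $M\ge M_{\rm low}$ on $X$, and let $a>a_*$.*

*For a suitable depth $s$, Algorithm 6.1 stops after $O(nIJ(G/\varepsilon)^a)$ values of $M$, or $O(IJ(G/\varepsilon)^a)$ values and subgradients. With probability at least $1-\gamma$, its output lies within $\varepsilon/L$ of a point $\hat x\in X$ for which one of the following holds.*

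*(i) The point $\hat x$ is feasible, and there is $\hat\lambda\in[0,\mu]^m$ with $\hat\lambda_ic_i(\hat x)=0$ for all $i$ and*

$$\operatorname{dist}\Big(0,\ \nabla f(\hat x)+\sum_{i=1}^m\hat\lambda_i\nabla c_i(\hat x)+N_X(\hat x)\Big)\le2\varepsilon.$$

*(ii) One has $g(\hat x)>0$ and*

$$\operatorname{dist}\big(0,\ \partial g(\hat x)+N_X(\hat x)\big)\le\frac{\|\nabla f(\hat x)\|+2\varepsilon}\mu.$$

**Proof.** The function $M_k$ is the merit function for the objective $f+L\|\cdot-x_k\|^2$, and $X_k$ has diameter at most $R=2\varepsilon/L$. On $X_k+B(0;R)$ it satisfies Assumption 2.1 with constants $G+6\varepsilon$ and $3L$.

By (5), adding $\frac L2\|\cdot-x_k\|^2$ to $f$ is already enough for (7). Hence $M_k$ satisfies Assumption 2.2 and is $L$-strongly convex. Theorem 5.1 applies with

$$\kappa=1+\frac{32(G+12\varepsilon)}\varepsilon=O(G/\varepsilon).$$

Each accepted step lowers $M$ by at least $\varepsilon^2/(4L)$. There are thus at most $I$ iterations, which proves the bound on the work.

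By Markov's inequality, each run has error at most $\varepsilon^2/(4L)$ with probability at least $1/2$. With probability at least $1-I2^{-J}\ge1-\gamma$, this accuracy is attained by $y_k$ at every iteration.

In that event, let $k$ be the last iteration and let $\hat x$ minimize $M_k$ on $X_k$. The test has failed, so by strong convexity

$$\frac L2\|\hat x-x_k\|^2\le M(x_k)-M_k(\hat x)<\frac{\varepsilon^2}{2L}.$$

Thus $\|\hat x-x_k\|<\varepsilon/L$, and the ball constraint is inactive at $\hat x$. The optimality condition gives $\nu\in N_X(\hat x)$ and $\sigma\in[0,1]^m$, with $\sigma_ic_i(\hat x)=c_i(\hat x)_+$, such that

$$\Big\|\nabla f(\hat x)+\mu\sum_{i=1}^m\sigma_i\nabla c_i(\hat x)+\nu\Big\|=2L\|\hat x-x_k\|\le2\varepsilon.$$

If $g(\hat x)=0$, this is (i) with $\hat\lambda=\mu\sigma$. Otherwise divide by $\mu$ and note that $\sum_i\sigma_i\nabla c_i(\hat x)\in\partial g(\hat x)$ to obtain (ii). $\square$

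For smooth data, this is a finite-time counterpart of the alternative in [15, Theorems 4.2 and 4.4]. Case (ii) is excluded if the distance appearing there is at least $\rho>0$ at all infeasible points of $X$ and $\mu>(\sup_X\|\nabla f\|+2\varepsilon)/\rho$.

With $G$, $L$, $\gamma$, and $M(x_0)-M_{\rm low}$ fixed, Theorem 6.1 uses $O(\varepsilon^{-3.29})$ subgradients. General weakly convex functions require of the order of $\varepsilon^{-4}$ in high dimension [19].

## 7 Lower bounds

The next result shows that the number of rounds in Theorem 5.1 is nearly optimal, and that the choice of the ℓ₁ violation matters. The argument is Nemirovski's [20]. Part (ii) is essentially his bound (see also [3]) and is included for comparison. Let $g_\infty=\max_i(c_i)_+$.

**Theorem 7.1** *Let $N,Q$ be positive integers, $n\ge N+288N^3\ln(4QN^2)$, $X=B(0;1)$, and $\Omega_{nr}=B(0;3)$. Consider a randomized algorithm that performs at most $N-1$ rounds and returns $x\in X$. In each round it learns the value and the subdifferential of the violation measure at up to $Q$ points of $\Omega_{nr}$.*

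*(i) If the measure is $g$, there are $N$ affine constraints, feasible in $X$ and satisfying $\sum_i|\nabla c_i^\top d|\le\|d\|$ for all $d$, such that $g(x)\ge1/(4N)$ with probability at least $1/2$.*

*(ii) If the measure is $g_\infty$, there are $N$ affine constraints, feasible in $X$ and satisfying $\max_i\|\nabla c_i\|\le1$, such that $g_\infty(x)\ge1/(4\sqrt N)$ with probability at least $1/2$.*

**Proof.** Let $u_1,\dots,u_N$ be a uniformly random orthonormal family. Put $\xi_i=u_i^\top x$, $\beta=N^{-1/2}$, and $\delta=\beta/(2N)$. For (i) take

$$c_1=\frac\beta2(\beta-\xi_1),\qquad c_i=\frac\beta2(\xi_{i-1}-\xi_i-\delta),\quad i=2,\dots,N.$$

For (ii) take $c_i=\beta-\xi_i-i\delta$. In both cases the gradient bounds hold, and the unit vector $\beta\sum_iu_i$ is feasible.

Suppose that $|\xi_i|<\delta/2$ for all $i\ge t$ at some point. Then, for $i>t$, one has $c_i<0$ in case (i) and $c_i<c_t$ in case (ii). Near that point the measure coincides with the one formed from $c_1,\dots,c_t$ alone, which depends only on $u_1,\dots,u_t$.

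Answer round $t$ with this truncated measure, and count the output as a query of round $N$. The queries of round $t$ then depend only on the algorithm's random numbers and on $u_1,\dots,u_{t-1}$. Given these, each $u_i$ with $i\ge t$ is uniform on the unit sphere of a subspace of dimension greater than $n-N$.

In dimension $n'$, the spherical cap $\{u:u^\top b\ge\rho\}$, with $\|b\|=1$, has measure at most $\exp(-n'\rho^2/2)$ [2, Lemma 2.2]. Since queries have norm at most $3$, each query and each such $i$ satisfy

$$\mathbb P\big(|\xi_i|\ge\delta/2\big)\le2\exp\Big(-\frac{n-N}{288N^3}\Big)\le\frac1{2QN^2}.$$

There are at most $QN^2$ such events. With probability at least $1/2$ none occurs. All answers are then the true ones, and the output has $|\xi_N|<\delta/2$. In case (i),

$$g(x)\ge\sum_{i=1}^Nc_i(x)=\frac\beta2\big(\beta-\xi_N-(N-1)\delta\big)\ge\frac{\beta^2}4.$$

In case (ii), $g_\infty(x)\ge c_N(x)\ge\beta/4$. Averaging over the orthonormal family gives a fixed instance with the stated property. $\square$

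The instances in (i) satisfy the hypotheses of Theorem 5.1 with $f=0$, $\mu=G=1$, $L=0$, and $R=2$. In this setting the number of rounds for $g$ is therefore $\varepsilon^{-1}$ up to logarithmic factors, in high dimension. With $Q=1$, part (ii) shows that $g_\infty$ requires of the order of $\varepsilon^{-2}$ subgradients, while $O(\varepsilon^{-1.29})$ suffice for $g$.

## 8 Concluding remarks

We have shown that the ℓ₁ merit function of a smooth problem keeps enough of its structure to be accelerated by a method that never sees a single constraint. For convex problems the number of rounds is optimal up to logarithms in the setting of Section 7. In both the convex and non-convex cases, the number of subgradients is below what general non-smooth functions require in high dimension. For the convex case we have not determined the best exponent. It lies between $1$ and $a_*$, and we do not claim that $a_*$ is sharp.

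The setting is narrower than that of [15] in several respects. The data are smooth, the constants $G$ and $L$ are known, the penalty parameter is fixed, and the unrelaxable constraints must leave a margin around $X$. The cuts come from finite differences with very small steps, so the method needs exact values and is not based on comparisons alone.

The results concern worst-case complexity. The convex bound improves on the roughly $n^2$ evaluations of [23] only when $n$ exceeds about $\kappa^{a_*}$. The constants have not been tuned, and no numerical experiments were made.

## A Cuts from function values

Finite differences at a randomly perturbed point give approximate subgradients of a convex function. The idea is used in [18]. We prove the version needed here.

**Lemma A.1** *Let Assumptions 2.1 and 2.2 hold on $D=X+B(0;R)$. Let $\operatorname{dist}(y,X)\le R/2$, $\eta>0$, and $0<\gamma<1$. From $n+1$ values of $M$, taken in one round at points of $D$, one can compute an affine function that is an $\eta$-cut at $y$ with probability at least $1-\gamma$.*

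**Proof.** Set

$$\rho=\min\Big\{\frac R8,\frac\eta{G+4LR}\Big\},\qquad r=\frac\rho{\sqrt n},\qquad\alpha=r\min\Big\{1,\frac{\gamma\eta}{8nGR}\Big\}.$$

Draw $\tilde y$ uniformly from $y+[-r,r]^n$. With $e_j$ the coordinate vectors, let $b_j=(M(\tilde y+\alpha e_j)-M(\tilde y))/\alpha$. All these points are interior to $D$. Define

$$h(x)=M(\tilde y)+\hat b^\top(x-\tilde y)-\frac\eta4,\qquad\hat b=P_{B(0;G)}(b).$$

The convex function $M$ is almost surely differentiable at $\tilde y$. Let $\partial_j$ denote the right partial derivative. By convexity,

$$0\le b_j-\partial_jM(\tilde y)\le\partial_jM(\tilde y+\alpha e_j)-\partial_jM(\tilde y).$$

When the right-hand side is averaged over the $j$-th coordinate, only two intervals of length $\alpha$ survive. Since $|\partial_jM|\le G$, the average is at most $G\alpha/r$. Hence $\mathbb E\|\hat b-\nabla M(\tilde y)\|\le nG\alpha/r$. By Markov's inequality, with probability at least $1-\gamma$,

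$$\|\hat b-\nabla M(\tilde y)\|\le\frac\eta{8R}.$$

Assume that this holds. Let $\sigma_i=1$ if $\phi_i(\tilde y)>0$ and $\sigma_i=0$ otherwise, and put

$$\tilde h=\phi_0(\cdot\,;\tilde y)+\sum_{i=1}^m\sigma_i\phi_i(\cdot\,;\tilde y).$$

By (7), $\tilde h\le M$ on $D$, with equality at $\tilde y$. Thus $\tilde h$ is the tangent plane at $\tilde y$. As $\|x-\tilde y\|\le2R$ on $X$, one has

$$\tilde h-\frac\eta2\le h\le\tilde h\le M\quad\text{on }X.$$

Since $\|\tilde y-y\|\le\rho$, the left-hand side of (8) is at most $\sum_i|\phi_i(y)-\phi_i(\tilde y)|\le G\rho\le\eta$. By (6), moving the point of linearization in $\tilde h$ from $\tilde y$ to $y$ changes its values on $X$ by at most $L\rho^2/2+3LR\rho/2\le2LR\rho\le\eta/2$. This proves (9). $\square$
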